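# A Short Convergence Proof for Fast Matrix Square Roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** The msMINRES-CIQ algorithm of Pleiss, Jankowiak, Eriksson, Damle and Gardner approximates $\mathbf K^{1/2}\mathbf b$ by combining an elliptic quadrature rule with shifted Krylov solves. The original proof of its error bound imports a convergence theorem for the quadrature and then estimates the quadrature weights through special-function inequalities. We replace both steps with one calculation. The rule is an average of translates of the Jacobi function $\operatorname{dn}$, so its error can be read off a Fourier series. The same series, evaluated at the largest eigenvalue, bounds the total weight on the solver residuals. This proves the full theorem in a stronger form: all constants are explicit, and the prefactor of the solver error no longer grows with the number of quadrature points.

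## 1 Introduction

Drawing a Gaussian sample with covariance $\mathbf K$, or whitening a vector against it, amounts to applying $\mathbf K^{\pm1/2}$. For large matrices, Pleiss et al. [1] do this with the $Q$-point quadrature rule of Hale, Higham and Trefethen [2]. They solve the resulting linear systems together, using $J$ steps of multi-shift MINRES. Their main theorem bounds the total error by one term that decays exponentially in $Q$ and another that decays exponentially in $J$.

The proof in [1] treats these terms separately. The first is quoted from [2], where it comes from a conformal map and the theory of the trapezoid rule in a strip. The second requires a bound on the sum of the ratios of weights to shifts. That bound in turn uses a logarithmic estimate for a complete elliptic integral, a comparison of $\operatorname{sn}$ with $\sin$, and a cosecant sum identity.

This note gives a shorter argument.

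- We compute the quadrature error exactly, from the addition formula and Fourier series of $\operatorname{dn}$. No theorem on quadrature or rational approximation is assumed.
- We bound the solver error by the quadrature rule itself, evaluated at $\lambda_{\max}$. No individual weight or shift has to be estimated.
- We recover Theorem 1 and Corollary 1 of [1], with the same rates and a smaller solver constant.

## 2 Background

Let $\mathbf K\succ0$ be symmetric, with extreme eigenvalues $\lambda_{\min},\lambda_{\max}$ and condition number $\kappa=\lambda_{\max}/\lambda_{\min}$. All norms are 2-norms. As in the theorem of [1], arithmetic is exact.

**Contour integral quadrature (CIQ)** approximates $\lambda^{-1/2}$ by a sum of shifted inverses. Put $k=\kappa^{-1/2}$ and $k'=\sqrt{1-k^2}$. Let $H$ and $L$ be the complete elliptic integrals of the first kind with moduli $k$ and $k'$, respectively. Throughout, $\operatorname{sn},\operatorname{cn},\operatorname{dn}$ have modulus $k'$. With $x_q=(q-\frac12)L/Q$, the rule is

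$$
r(\lambda)=\sum_{q=1}^Q\frac{w_q}{t_q+\lambda},\qquad
t_q=\lambda_{\min}\frac{\operatorname{sn}^2x_q}{\operatorname{cn}^2x_q}>0,\qquad
w_q=\frac{2L\sqrt{\lambda_{\min}}}{\pi Q}\,\frac{\operatorname{dn}x_q}{\operatorname{cn}^2x_q}>0. \tag{1}
$$

These are the shifts and weights of [1, Appx. B], written with real arguments by Jacobi's imaginary transformation.

**Multi-shift MINRES (msMINRES)** returns, for each $q$, the vector $\mathbf c_q\in\operatorname{span}\{\mathbf b,\mathbf K\mathbf b,\dots,\mathbf K^{J-1}\mathbf b\}$ that minimizes the norm of the residual

$$
\mathbf s_q=\mathbf b-(t_q\mathbf I+\mathbf K)\mathbf c_q .
$$

The outputs of msMINRES-CIQ are

$$
\mathbf a_J'=\sum_{q=1}^Qw_q\mathbf c_q\approx\mathbf K^{-1/2}\mathbf b,
\qquad
\mathbf a_J=\mathbf K\mathbf a_J'\approx\mathbf K^{1/2}\mathbf b .
$$

## 3 Convergence of msMINRES-CIQ via One Fourier Series

### 3.1 The Error Bound

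The two rates are

$$
\varepsilon=\exp\Big(-\frac{2Q\pi^2}{\log\kappa+3}\Big),\qquad
\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$

**Theorem 1.** *For every $\mathbf K\succ0$, every $\mathbf b$, and all $Q,J\ge1$,*

$$
\|\mathbf a_J-\mathbf K^{1/2}\mathbf b\|\le\sqrt{\lambda_{\max}}\,\big(5\varepsilon+2\rho^J\big)\|\mathbf b\|. \tag{2}
$$

*In particular,*

$$
\|\mathbf a_J-\mathbf K^{1/2}\mathbf b\|\le
\overbrace{5\sqrt{\lambda_{\max}}\,\|\mathbf b\|\,\varepsilon}^{\text{quadrature}}
+\overbrace{\frac{2Q\log(5\sqrt\kappa)\,\kappa\sqrt{\lambda_{\min}}}{\pi}\,\rho^{J-1}\|\mathbf b\|}^{\text{solver}}. \tag{3}
$$

Inequality (3) is Theorem 1 of [1], where the first term is written $\mathcal O(\varepsilon)$. The constant hidden there must depend on the scale of the inputs, because the error is homogeneous of degree $\frac12$ in $\mathbf K$ and degree $1$ in $\mathbf b$. For $\mathbf K^{-1/2}\mathbf b$, the bound (2) holds with $1/\sqrt{\lambda_{\min}}$ in place of $\sqrt{\lambda_{\max}}$. Appendix A states the textbook identities we use, and Appendix B contains the proofs.

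### 3.2 Related Work

The rule (1) and its convergence rate are due to Hale et al. [2, Thm. 4.1], who also point out its connection with Zolotarev's best rational approximation. The error of Zolotarev's approximant is classically derived from the transformation theory of elliptic functions [3, 4], and explicit bounds appear in [5, 6]. A sum of equally spaced translates of $\operatorname{dn}$ is a Landen-type transformation (see Khare and Sukhatme [7]). Our error formula (7) is therefore a Fourier form of a classical identity. We obtain it by the standard aliasing calculation for the trapezoid rule [8].

For the solver term, the closest idea is that of van den Eshof et al. [9, Thm. 6 and Sec. 5]. They use positivity of a resolvent representation to bound the error for the sign function by a conjugate gradient residual. Frommer et al. [10] argue similarly for Stieltjes functions. The estimate we use for a single shift is also Proposition 1 of Otsuka et al. [11].

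Our contribution is the route through these ideas. The substitution $\lambda=\lambda_{\min}/\operatorname{dn}^2v$ reduces the analysis of (1) to a few lines, and those lines also supply the one inequality that the positivity argument needs.

## 4 Discussion

**Comparison with earlier arguments.** Of the four lemmas in [1], only the standard Chebyshev bound for MINRES remains, and we prove it below. Our version includes the usual factor $2$, which is missing from [1, Lemma 2]; the constant in (3) absorbs it. The imported quadrature theorem, the estimate for shifted condition numbers, and the estimate for $\sum_q w_q/t_q$ are all replaced by our Lemma 1. One could also combine the positivity argument of [9] with [2] or with Zolotarev's theorem. That proof would still rest on conformal mapping or transformation theory, and neither is needed here.

**Scope and limitations.** The proof uses only that the spectrum lies in $[\lambda_{\min},\lambda_{\max}]$. It therefore applies unchanged when the rule is built from any positive interval enclosing the spectrum. Like the original, it does not account for rounding errors or for faster convergence due to clustered eigenvalues.

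## A Elliptic Function Identities

Let $\kappa>1$ and put $\tau=\pi H/L$. We have $\operatorname{sn}^2+\operatorname{cn}^2=1$ and $\operatorname{dn}^2=1-k'^2\operatorname{sn}^2$. On $[0,L]$, the function $\operatorname{dn}$ decreases from $1$ to $k$. We use three further identities, all due to Jacobi.

**The addition formula** [12, §22.8] gives

$$
\operatorname{dn}(v+x)+\operatorname{dn}(v-x)=\frac{2\operatorname{dn}v\,\operatorname{dn}x}{1-k'^2\operatorname{sn}^2v\,\operatorname{sn}^2x}. \tag{4}
$$

**The Fourier series** [12, §22.11] is, for real $x$,

$$
\operatorname{dn}x=\frac{\pi}{2L}\sum_{n\in\mathbb Z}\frac{e^{i\pi nx/L}}{\cosh n\tau}. \tag{5}
$$

(This takes one residue. The function $\operatorname{dn}$ has period $2L$ and changes sign under $z\mapsto z+2iH$. Its only pole in the rectangle with corners $\pm L$, $\pm L+2iH$ is a simple one at $iH$, with residue $-i$. Integrating around the rectangle gives $(1+e^{-2n\tau})\int_{-L}^{L}e^{i\pi nx/L}\operatorname{dn}x\,dx=2\pi e^{-n\tau}$.)

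**The modulus in terms of the nome** $p=e^{-\pi L/H}=e^{-\pi^2/\tau}$ [12, §22.2] is

$$
\sqrt k=2p^{1/4}\,\frac{1+\sum_{n\ge1}p^{n^2+n}}{1+2\sum_{n\ge1}p^{n^2}}. \tag{6}
$$

## B Proof of Theorem 1

If $\kappa=1$, then $\mathbf K=\lambda\mathbf I$, $t_q=\lambda\tan^2x_q$ and $w_q=\sqrt\lambda/(Q\cos^2x_q)$. Thus $r(\lambda)=\lambda^{-1/2}$, every solve is exact after one step, and the error is zero. From now on assume $\kappa>1$.

**Lemma 1.** *For all $\lambda\in[\lambda_{\min},\lambda_{\max}]$,*

$$
\big|\sqrt\lambda\,r(\lambda)-1\big|\le\frac{4\varepsilon}{1-\varepsilon}.
$$

*At both endpoints of the interval, $\sqrt\lambda\,r(\lambda)\le1$.*

*Proof.* Choose $v\in[0,L]$ with $\operatorname{dn}v=\sqrt{\lambda_{\min}/\lambda}$. Since $\operatorname{cn}^2x+\operatorname{dn}^2v\,\operatorname{sn}^2x=1-k'^2\operatorname{sn}^2v\,\operatorname{sn}^2x$, equations (1) and (4) give

$$
\frac{\sqrt\lambda\,w_q}{t_q+\lambda}
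=\frac{L}{\pi Q}\cdot\frac{2\operatorname{dn}v\,\operatorname{dn}x_q}{\operatorname{cn}^2x_q+\operatorname{dn}^2v\,\operatorname{sn}^2x_q}
=\frac{L}{\pi Q}\big[\operatorname{dn}(v+x_q)+\operatorname{dn}(v-x_q)\big].
$$

Insert (5) and sum over $q$. The $2Q$ numbers $e^{\pm i\pi x_q/L}$ are the roots of $z^{2Q}=-1$. Their $n$th powers sum to $2Q(-1)^j$ if $n=2Qj$ for an integer $j$, and to zero otherwise. Hence

$$
\sqrt\lambda\,r(\lambda)=1+2\sum_{j\ge1}(-1)^j\,\frac{\cos(2\pi Qjv/L)}{\cosh(2Qj\tau)}. \tag{7}
$$

At the endpoints, $v$ is $0$ or $L$ and every cosine equals $1$. The series then alternates, its terms decrease in size, and its first term is negative. This proves the second claim.

The fraction in (6) is at most $1$ by termwise comparison, so $k^2\le16p$. Equivalently, $\pi^2/\tau\le\log(16\kappa)$. As $\log 16<3$, it follows that $e^{-2Q\tau}\le\varepsilon$. Now (7) gives $|\sqrt\lambda\,r(\lambda)-1|\le4\sum_{j\ge1}\varepsilon^j$, which is the first claim. ∎

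**Lemma 2** (the standard Chebyshev bound). *For every $q$, $\|\mathbf s_q\|\le2\rho^J\|\mathbf b\|$.*

*Proof.* Let $T_J$ be the Chebyshev polynomial of degree $J$, and put

$$
P(z)=T_J\Big(\frac{\lambda_{\max}+\lambda_{\min}-2z}{\lambda_{\max}-\lambda_{\min}}\Big).
$$

Then $\|P(\mathbf K)\|\le1$. Since $T_J$ increases on $[1,\infty)$,

$$
P(-t_q)\ge P(0)=T_J\Big(\frac{\rho+\rho^{-1}}2\Big)=\frac{\rho^J+\rho^{-J}}2\ge\frac{\rho^{-J}}2.
$$

The polynomial $1-P(z)/P(-t_q)$ is divisible by $t_q+z$, with quotient of degree $J-1$. So $P(\mathbf K)\mathbf b/P(-t_q)$ is among the residuals over which msMINRES minimizes, and its norm is at most $2\rho^J\|\mathbf b\|$. ∎

**Theorem 1 (Restated).** *The error satisfies $\|\mathbf a_J-\mathbf K^{1/2}\mathbf b\|\le\sqrt{\lambda_{\max}}\,(5\varepsilon+2\rho^J)\|\mathbf b\|$, and this bound is at most the right-hand side of (3).*

*Proof.* Substituting $\mathbf c_q=(t_q\mathbf I+\mathbf K)^{-1}(\mathbf b-\mathbf s_q)$ gives

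$$
\mathbf a_J-\mathbf K^{1/2}\mathbf b
=\big(\mathbf K\,r(\mathbf K)-\mathbf K^{1/2}\big)\mathbf b
-\sum_{q=1}^Qw_q\,\mathbf K(t_q\mathbf I+\mathbf K)^{-1}\mathbf s_q. \tag{8}
$$

Each function $\lambda/(t_q+\lambda)$ is positive and increasing. By the endpoint claim of Lemma 1,

$$
\sum_{q=1}^Qw_q\big\|\mathbf K(t_q\mathbf I+\mathbf K)^{-1}\big\|
=\lambda_{\max}\,r(\lambda_{\max})\le\sqrt{\lambda_{\max}}. \tag{9}
$$

By Lemma 2, the sum in (8) therefore has norm at most $2\sqrt{\lambda_{\max}}\,\rho^J\|\mathbf b\|$.

For the first term of (8), let $\lambda$ be an eigenvalue of $\mathbf K$. By (9), both $\lambda r(\lambda)$ and $\sqrt\lambda$ lie in $[0,\sqrt{\lambda_{\max}}]$. Together with Lemma 1, this gives

$$
\big|\lambda r(\lambda)-\sqrt\lambda\big|
\le\sqrt{\lambda_{\max}}\,\min\Big\{1,\frac{4\varepsilon}{1-\varepsilon}\Big\}
\le5\varepsilon\sqrt{\lambda_{\max}},
$$

where the last step uses the first entry if $\varepsilon\ge\frac15$ and the second otherwise. This proves (2).

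Finally, $(\sqrt\kappa-2)^2\ge0$ gives $\rho\le1-1/\sqrt\kappa\le\sqrt\kappa/4$. Since $\log5>\pi/4$,

$$
2\sqrt{\lambda_{\max}}\,\rho\le\frac{\kappa\sqrt{\lambda_{\min}}}2
\le\frac{2Q\log(5\sqrt\kappa)\,\kappa\sqrt{\lambda_{\min}}}{\pi}.
$$

Multiplying by $\rho^{J-1}\|\mathbf b\|$ shows that (2) implies (3). ∎

**Corollary 1.** *Under the same hypotheses,*

$$
\|\mathbf a_J'-\mathbf K^{-1/2}\mathbf b\|\le\frac{5\varepsilon+2\rho^J}{\sqrt{\lambda_{\min}}}\,\|\mathbf b\|.
$$

*This is at most $1/\lambda_{\min}$ times the right-hand side of (3), which is the bound of [1, Corollary 1].*

*Proof.* Multiply (8) by $\mathbf K^{-1}$. In place of (9), the other endpoint in Lemma 1 gives

$$
\sum_{q=1}^Qw_q\big\|(t_q\mathbf I+\mathbf K)^{-1}\big\|=r(\lambda_{\min})\le\lambda_{\min}^{-1/2}.
$$

So the residuals contribute at most $2\rho^J\lambda_{\min}^{-1/2}\|\mathbf b\|$. On the spectrum, both $r(\lambda)$ and $\lambda^{-1/2}$ lie in $[0,\lambda_{\min}^{-1/2}]$. As above, Lemma 1 then bounds their difference by $5\varepsilon\lambda_{\min}^{-1/2}$. The comparison with (3) follows from $\lambda_{\min}^{-1/2}\le\sqrt{\lambda_{\max}}/\lambda_{\min}$. ∎
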